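\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{protocol}{Trading Protocol}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title{Competition Only Delays the Handshake:\\ Persistent Overpricing with Any Number of Adaptive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether competition removes the overpricing caused by learning agents whose portfolios are valued at market prices. In our market, $N$ agents act as both makers and takers, the price clears the market, and the asset pays dividends, so overpaying is costly. When portfolios are comparable, an agent's incentive to move the price is $O(1/N)$, and there are rest points with mispricing $O(1/N)$. We prove that nevertheless, for every $N$ and almost every initial state, risk-neutral gradient learners drive the price to infinity at an exponential rate bounded below independently of $N$. The step sizes and the interest rate per round need only be smaller than constants that do not depend on $N$, and no progress condition is assumed. Competition postpones the divergence by a number of rounds that is linear in $N$, up to a logarithmic factor. The key step is that each update expands a price-weighted volume in proportion to the agent's share of market depth, and these shares sum to one. We also show that the risk aversion needed to restore stability is of order exactly $1/N$.
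\end{abstract}

\section{Introduction}

Competition is the usual defense against price manipulation. A fund that holds half of a thinly traded stock can raise its reported value by buying a little more. A fund that is one of ten thousand similar holders gains almost nothing this way, and earns a poor yield on every share for which it overpays. The advantage of departing from price taking typically vanishes in large markets \citep{roberts}. One would therefore expect a market with many trading algorithms to be safe, even if one with two is not.

Foscari, Guidotti, Cesa-Bianchi, Chavdarova and Ferrara \citep{foscari} identified the danger with two. A maker and a taker who hold inventory and maximize mark-to-market wealth both prefer higher prices, and their learning can sustain overpricing. The authors call this the invisible handshake. In their model, each side of the market is one decision maker, the form of price impact is postulated, and holding an overpriced asset costs nothing. Their learning theorem assumes that the updates make progress toward overpricing. They leave open what happens with many agents and with forces that pull the price back.

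This paper shows that the handshake survives both competition and a real cost of overpaying. A large market stays close to the fundamental price for a long time, and then leaves it at a rate that does not decrease with its size.

\paragraph{Contributions.}
We make three contributions.
\begin{itemize}
\item We prove almost sure persistent overpricing for any number of learners with random endowments, in a market with dividends and endogenous price impact. The agents may differ in their demand elasticities, step sizes, clipping rules and gradient noise (Theorem~\ref{th:main}).
\item We determine how long competition works. With step size $\eta$, mispricing in a balanced market is $O(1/N)$ for $\Omega(N/\eta)$ rounds, and grows linearly after $O((N/\eta)\log(N/\eta))$ rounds. The large-market limit and the long-run limit do not commute (Theorem~\ref{th:delay}).
\item We identify what stops the divergence. For risk aversion $\gamma$, the threshold in $N\gamma$ lies between $1/2$ and $4$ (Theorem~\ref{th:risk}). Removing revaluation gains from the reward stops it too. A passive fund caps the price, but the learners then stop supplying liquidity (Section~\ref{sec:other}).
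\end{itemize}

\paragraph{Modeling remarks.}
From \citep{foscari} we keep the myopic mark-to-market objective, the fixed totals of cash and inventory, the ban on short and leveraged positions, the fundamental process and the definition of persistent overpricing. We change price formation, so their game is not a special case of ours. Here, price impact comes from the standing orders of the other agents, and a lone trader cannot profit from a round trip. The agents do not extrapolate prices, punish each other or communicate. All of them know the fundamental price, and would sell above it were it not for the revaluation of their own inventory.

\paragraph{Technical challenges.}
The state has $2N+1$ unbounded coordinates, and the game changes as holdings and wealth change. Local instability of the rest points would not be enough, since it is compatible with small oscillations around the fundamental price. Nor does the price make steady progress: it can fall for long periods. We find a quantity that does make progress at every state, namely the Jacobian determinant of the learning map multiplied by a fixed power of the price. This product grows exponentially. The determinant can grow only polynomially, because the reachable states have polynomial volume. Hence the price must grow.

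\paragraph{Related work.}
Besides \citep{foscari}, the closest work is the volume analysis of Cheung and Piliouras \citep{cp19,cp20}, from which we take the comparison of exponential expansion with polynomial reachable volume. Weighting volume by a density to obtain conclusions about almost every trajectory is Rantzer's approach to stability \citep{rantzer}. That an impact term of order $1/N$ can change the outcome of learning was observed in minority games and related markets \citep{mcz,bmrz}. Appendix~\ref{app:related} gives a fuller comparison.

\section{Model}\label{sec:model}

There are $N\ge2$ agents, cash, and one asset. Rounds are indexed by $t\ge1$.

\begin{definition}[Fundamental price]
Fix $F_0>0$ and let $F_t=F_{t-1}\varepsilon_t$, where the shocks $\varepsilon_t>0$ are i.i.d.\ with mean one. In round $t$, a unit of cash earns interest $r>0$ and a share pays the dividend $rF_t$. This income is paid out to the owners of the portfolios.
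\end{definition}

Thus $F_t$ is the expected present value of future dividends. The shocks may be identically one, in which case we write $F$ for the constant fundamental price.

Agent $j$ holds cash $C^j>0$ and inventory $I^j>0$. At market price $P$, its wealth is $W^j=C^j+PI^j$ and its portfolio weight is $b_j=PI^j/W^j$. We describe the state by
\[
z=(\theta_1,\dots,\theta_N,w_1,\dots,w_N,p)\in\R^{2N+1},\qquad
\theta_j=\log\frac{b_j}{1-b_j},\quad w_j=\log W^j,\quad p=\log P .
\]
This is a smooth change of coordinates from cash, inventories and price. We write $z_t$ and $P_t$ for the state and the price at the end of round $t$.

Every agent supplies liquidity through a logit demand schedule, the form used in empirical asset demand systems \citep{ky}. Fix a constant $K\ge1$.

\begin{definition}[Schedules and depth]\label{def:schedule}
Agent $j$ has an elasticity $\zeta_j\in(0,K]$. Its standing orders change $\theta_j$ by $(1-\zeta_j)\,dp$ when the log price changes by $dp$. Its depth, the market depth and its liquidity share are
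\[
L_j=\zeta_jb_j(1-b_j)W^j,\qquad L=\sum_{j=1}^NL_j,\qquad \omega_j=\frac{L_j}{L}.
\]
\end{definition}

Along a schedule, $I^j/C^j$ is proportional to $P^{-\zeta_j}$, so the agent sells as the price rises and buys as it falls. The case $\zeta_j=1$ is rebalancing to a constant weight.

\subsection{$N$-player game}

\begin{protocol}\label{tp}
In each round $t$, the value $F_t$ is revealed and every agent takes one turn, in an order that is fixed in advance and may depend on $t$. On its turn, agent $i$ is the taker and all other agents are makers.
\begin{enumerate}
\item The taker chooses $a\in\R$ and slides its schedule by $a$ along the log-price axis. This raises its desired value of $\theta_i$ by $\zeta_ia$ at every price.
\item While the schedule slides, the price moves so as to clear the market, and each share is exchanged at the price at which it is matched.
\item The shifted schedule becomes the standing schedule of agent $i$.
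\end{enumerate}
\end{protocol}

For a vector field $V$ and a function $f$, we write $Vf$ for the derivative of $f$ along $V$.

\begin{lemma}[Market clearing]\label{lem:flow}
A shift $a$ by agent $i$ takes the state $z$ to $\Phi^i_a(z)$, where $\Phi^i$ is the flow of the smooth bounded vector field $V_i$ given by
\begin{equation}\label{eq:field}
V_i\theta_j=\zeta_i\mathbf 1\{j=i\}+(1-\zeta_j)\omega_i,\qquad V_iw_j=b_j\omega_i,\qquad V_ip=\omega_i .
\end{equation}
Total cash and total inventory are conserved, and all holdings remain positive.
\end{lemma}

The liquidity share $\omega_i$ is therefore also the influence of agent $i$ on the price. A sequence of trades by one taker that restores its inventory restores the whole state. The market thus admits no profitable round trip of the kind studied in \citep{hs}.

\subsection{Strategy profiles}

The taker evaluates a shift $a$ by the return it would book for the round if nobody else traded:
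\begin{equation}\label{eq:reward}
R_i(a)=\frac{W^i(a)-W^i(0)+rC^i(a)+rF_tI^i(a)}{W^i(0)}-\frac{\gamma_i}{2}\,\tilde b_i(a)^2 .
\end{equation}
Here $W^i(a)$, $C^i(a)$ and $I^i(a)$ are evaluated at $\Phi^i_a(z)$. The quoted weight $\tilde b_i(a)$ is the weight that the shifted schedule demands at the pre-trade price, so its log-odds are $\theta_i+\zeta_ia$. The last term is a mean-variance risk charge with $\gamma_i\ge0$. The main case is that of risk-neutral agents, $\gamma_i=0$, as in \citep{foscari}. Let
\[
g_i=R_i'(0)/\tilde b_i'(0)
\]
be the gradient of the reward with respect to the quoted weight.

\begin{algo}[Clipped stochastic gradient ascent]\label{alg}
On its turn in round $t$, agent $i$ evaluates $g_i$ at the current state and chooses
\[
a=\eta_{i,t}\bigl(\psi_i(g_i)+\xi_{i,t}\bigr).
\]
The step sizes $\eta_{i,t}\ge0$ are deterministic. The noises $\xi_{i,t}\in[-1,1]$ are independent with mean zero, and may vanish. The initial state, the shock sequence and the noise array are mutually independent.
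\end{algo}

For $\zeta_i=1$, the update multiplies the odds $b_i/(1-b_i)$ by $e^a$. This is an exponentiated-gradient update \citep{hssw} with a clipped and noisy gradient.

\begin{assumption}\label{ass:clip}
Each $\psi_i:\R\to[-1,1]$ is continuously differentiable, with $\psi_i(0)=0$ and $0\le\psi_i'\le1$. Moreover, $\psi_i'\ge3/4$ on $[-1/2,1/2]$, and $x\psi_i'(x)\le\psi_i(x)$ for $x\ge0$.
\end{assumption}

The last condition holds whenever $\psi_i$ is concave on $[0,\infty)$. An example is $\psi_i=\tanh$.

\begin{assumption}\label{ass:small}
For all $i$ and $t$, we have $r+\gamma_i\le 1/(50K)$ and $\eta_{i,t}\le1/(1000K^2)$.
\end{assumption}

Both assumptions are in force throughout, and neither involves $N$. For $K=1$ and risk-neutral agents, interest may be as high as $2\%$ per round. We have not optimized the constants.

\begin{definition}[Persistent overpricing \citep{foscari}]
The mispricing is $M_t=\log P_t-\log F_t$. Overpricing is persistent if $M_t\to\infty$ almost surely.
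\end{definition}

\section{Decomposition of incentives and learning dynamics}\label{sec:learning}

\subsection{Revaluation and yield}

Let $y=r(F_t/P-1)$ be the dividend yield in excess of the interest rate. It is negative exactly when the asset is overpriced.

\begin{lemma}[Gradient decomposition]\label{lem:grad}
We have $g_i=u_i+v_i-\gamma_ib_i$, where
\[
u_i=\frac{PI^i}{L}=\frac{\omega_i}{\zeta_i(1-b_i)},\qquad v_i=(1-\omega_i)\,y .
\]
\end{lemma}

The revaluation term $u_i$ is the agent's position divided by the market depth. It is the incentive behind the handshake. The yield term $v_i$ pulls the price toward $F_t$.

When all portfolios are comparable, $u_i=O(1/N)$, and a small mispricing offsets it. For example, take a constant fundamental price, no noise, $\zeta_j=1$, $\gamma_j=0$, and identical portfolios with weight $b$. For large $N$, this market is at rest when
\begin{equation}\label{eq:rest}
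1-\frac FP=\frac1{r(1-b)(N-1)} .
\end{equation}
This is the usual argument that competition restores efficiency. It overlooks that buying increases an agent's inventory, and with it the incentive to buy again.

\begin{lemma}[Self-reinforcement]\label{lem:reinforce}
At every state, $g_i\ge-1/(50K)$ and
\[
V_ig_i\ \ge\ \omega_i\Bigl(\frac45-4Kg_i\Bigr)-\frac{K\gamma_i}4 .
\]
\end{lemma}

For a risk-neutral agent there are thus two possibilities. If its gradient is large, it raises the price. If its gradient is small, its update pushes nearby states apart. In both cases the effect is proportional to $\omega_i$. Each share may be tiny, but the shares sum to one for every $N$.

\subsection{Price-weighted volume}

The next lemma combines the two possibilities in one inequality.

\begin{lemma}[Expansion]\label{lem:expand}
Consider a turn of agent $i$ with step size $\eta$. For fixed $F_t$ and noise $\xi$, let $T_\xi$ map the state before the turn to the state after it. Then $T_\xi$ is injective and $C^1$, with $\det DT_\xi>0$. Define
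\[
X(z,\xi)=\log\det DT_\xi(z)+7K\bigl(p(T_\xi z)-p(z)\bigr).
\]
At every state $z$,
\[
\E_\xi\bigl[e^{-X(z,\xi)}\bigr]\le\exp\Bigl(-\eta\Bigl(\frac{\omega_i(z)}4-0.26\,K\gamma_i\Bigr)\Bigr).
\]
\end{lemma}

We call $z_0$ \emph{$D$-smooth} if it has a density bounded by $D$ and supported in an axis-parallel unit cube. Let $\omega_{i,t}$ be the liquidity share of agent $i$ at the start of its turn in round $t$, and set
\[
H_t(\delta)=(2N+3)\log(1+t)+\log\frac{4D}{\delta^2}.
\]

\begin{theorem}[Liquidity-price inequality]\label{th:master}
Let $z_0$ be $D$-smooth and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,
\[
7K\log\frac{P_t}{P_0}\ \ge\ \sum_{s=1}^t\sum_{i=1}^N\eta_{i,s}\Bigl(\frac{\omega_{i,s}}4-0.26\,K\gamma_i\Bigr)-H_t(\delta).
\]
\end{theorem}

For constant step sizes, this says that risk-neutral learners cannot supply a fixed fraction of market depth in the long run unless the price grows exponentially.

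\subsection{Persistent overpricing}

Let $\underline\eta_t=\min_i\eta_{i,t}$ and $S_t=\sum_{s\le t}\underline\eta_s$. Our main result is the following.

\begin{theorem}[Persistent overpricing for any number of agents]\label{th:main}
Let $N\ge2$. Suppose that the agents are risk neutral or, more generally, that $K\sum_i\eta_{i,t}\gamma_i\le\underline\eta_t/2$ for all $t$.
\begin{enumerate}
\item[(i)] If $z_0$ is $D$-smooth, then with probability at least $1-\delta$, for all $t\ge1$,
\[
\log\frac{P_t}{P_0}\ \ge\ \frac{S_t}{70K}-\frac{H_t(\delta)}{7K}.
\]
\item[(ii)] If $z_0$ has any density and $S_t/\log t\to\infty$, then overpricing is persistent. More precisely, almost surely $P_t\to\infty$ and
\[
\liminf_{t\to\infty}\frac{M_t}{S_t}\ \ge\ \frac1{70K}.
\]
\end{enumerate}
\end{theorem}

Part (ii) covers constant step sizes as well as step sizes of order $t^{-1/2}$. For comparable step sizes, the order of growth of $\log P_t$ is optimal, because $\log(P_t/P_0)\le4\sum_{s\le t}\max_i\eta_{i,s}$ on every path (Lemma~\ref{lem:round}). The rest points \eqref{eq:rest} show that a null set of initial states must be excluded.

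Depth measured in shares is at most $K\sum_jC^j/P_t$, so it tends to zero. The illiquidity that the maker chooses in \citep{foscari} arises here from market clearing.

\begin{remark}[Disagreement]
The proof treats each turn separately and uses only that $F_t\ge0$ is exogenous. The bound on the price therefore still holds if each agent computes its reward with its own exogenous estimate of $F_t$. It holds even if all agents believe that the asset is worthless.
\end{remark}

\section{Countervailing forces}\label{sec:forces}

In this section, the fundamental price is constant, $\zeta_j=K=1$ for all $j$, and there is no gradient noise. All learning agents use the same $\psi$ and the same constant step size $\eta>0$.

\subsection{Competition}

We start from a balanced market whose price is close to the fundamental price.

\begin{theorem}[How long competition works]\label{th:delay}
Let the agents be risk neutral and $N\ge50/r$. Let $\mathcal B$ be the set of states with $|\theta_j|\le1/2$ and $|w_j|\le1/2$ for all $j$, and $0\le p-\log F\le50/(rN)$.
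\begin{enumerate}
\item[(i)] For every $z_0\in\mathcal B$,
\[
0\le M_t\le\frac{100}{rN}\qquad\text{for all }\ t\le\frac N{600\,\eta}.
\]
\item[(ii)] There is an absolute constant $c$ such that, for $z_0$ uniform on $\mathcal B$, with probability at least $1-\delta$,
\[
M_t\ge\frac{\eta t}{140}\qquad\text{for all }\ t\ge\frac c\eta\Bigl(N\log\frac N\eta+\log\frac1\delta\Bigr).
\]
\end{enumerate}
\end{theorem}

Mispricing therefore tends to zero if we first let $N\to\infty$, and to infinity if we first let $t\to\infty$. A simulation of such a market over fewer than $N/(600\eta)$ rounds would show nearly efficient prices.

\subsection{Risk aversion}

Self-reinforcement has strength of order $1/N$ per agent, whereas a risk charge does not weaken as $N$ grows. The risk condition in Theorem~\ref{th:main} is consequently sharp up to a constant factor.

\begin{theorem}[Risk threshold]\label{th:risk}
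Let $\gamma_i=\gamma$ for all $i$, and let the order of turns be the same in every round.
\begin{enumerate}
\item[(i)] If $N\gamma\le1/2$, then $M_t\to\infty$ for almost every initial state.
\item[(ii)] If $N\gamma>4$, then $M_t$ has a finite limit for a nonempty open set of initial states.
\end{enumerate}
\end{theorem}

In a mean-variance interpretation, $\gamma$ is relative risk aversion times the variance of returns over one round. The number of agents needed for stability then grows in proportion to the frequency at which the agents are evaluated.

\subsection{Rewards and passive liquidity}\label{sec:other}

The divergence is caused by the revaluation term. The same learning rule is stable without it.

\begin{proposition}\label{prop:marks}
If $g_i$ is replaced by the yield term $v_i$ in Algorithm~\ref{alg}, then $|M_t|$ is nonincreasing from every initial state. If it is replaced by the price-taking gradient $y$, then in addition $M_t\to0$.
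\end{proposition}

A fund that rebalances without learning also prevents divergence, because it absorbs cash as the price rises. It ends up as the only significant supplier of liquidity.

\begin{corollary}\label{cor:passive}
Suppose that agent $1$ has step size zero and the other agents are risk-neutral learners. Let $\ell=b_1^{-1}\log\bigl(\sum_jC^j/C^1\bigr)$, evaluated at $z_0$. Then $\log(P_t/P_0)\le\ell$ for all $t$. If $z_0$ is $D$-smooth, then with probability at least $1-\delta$, for all $t\ge1$,
\[
\frac1t\sum_{s=1}^t\sum_{i=2}^N\omega_{i,s}\ \le\ \frac{4\bigl(7\ell+H_t(\delta)\bigr)}{\eta t}.
\]
\end{corollary}

\section{Conclusion}

Adding competitors makes each agent's incentive to inflate the price small. It does not weaken the total instability, which is a sum over liquidity shares. Among risk-neutral mark-to-market learners, the number of agents determines when overpricing begins, but does not prevent it.

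The theorem concerns myopic gradient learners, a small interest rate per round, and a market in which all liquidity is adaptive. Section~\ref{sec:forces} shows that enough risk aversion or a passive fund changes the outcome. We have not determined what happens with farsighted agents, with a large interest rate per round, or when mark-to-market learners are mixed with price-taking learners.

\appendix

\section{Related Work Discussion}\label{app:related}

A first strand concerns traders who benefit from their own price impact. Bhattacharyya and Nanda \citep{bn} model a fund manager who trades to inflate the value of existing holdings. Bulow, Huang and Klemperer \citep{bhk} show that a stake in the target makes a bidder more aggressive, which is also the force behind Lemma~\ref{lem:reinforce}. Van der Beck, Bouchaud and Villamaina \citep{ponzi} document self-inflated fund returns, amplified by investors who chase them. Their measure of fund illiquidity is close to our $u_i$. Our mechanism needs neither fund flows nor return chasing.

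A second strand concerns learning and price distortions. Algorithmic collusion can rest on learned punishments \citep{calvano}, whereas the handshake of \citep{foscari} rests on a common interest in high prices. Zhou, Chen and Wei \citep{zhou} find manipulation cycles for a learning institution that faces retail demand under square-root impact. Aldridge \citep{aldridge} proves that learners can tip toward riding an exogenous herd, in a model where their own impact cancels from round-trip payoffs. We know of no earlier proof that mark-to-market learners drive a market-clearing price away from its dividend value for every number of agents.

A third strand asks whether an agent's own impact matters in a large market. The classical answer is that it typically does not \citep{roberts}. Noguer i Alonso \citep{noguer} shows that the value of anticipating impact is competed away in a symmetric equilibrium of a portfolio game. Equation \eqref{eq:rest} and Theorem~\ref{th:delay}(i) agree with this view. In contrast, \citep{mcz,bmrz} find, using Lyapunov functions and statistical mechanics, that a $1/N$ correction for impact changes the stationary states of learning. In our market, a correction of that size leads to unbounded mispricing.

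Finally, our method builds on volume analysis. Lemma~6 of \citep{cp20} compares exponential expansion with polynomial reachable volume. It implies that multiplicative weights leaves an expanding region from a dense set of starting points. The expansion there is of second order in the step size and comes from discretization. Here it is of first order and comes from the reward. We use a density in the manner of \citep{rantzer}, and choose it to be a power of the price. The expansion then holds on the whole state space, uniformly in $N$, and it determines both the direction and the rate of escape.

\section{Technical appendix}

When the taker $i$ is fixed, we drop the index $i$ from $V_i$, $\Phi^i$, $\omega_i$, $b_i$, $\zeta_i$, $\gamma_i$, $g_i$, $u_i$, $v_i$ and $\psi_i$. We keep it on $L_i$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\subsection{Proof of Lemma~\ref{lem:flow}}

During a shift, the schedules give $d\theta_j=\zeta_i\mathbf 1\{j=i\}\,da+(1-\zeta_j)\,dp$. Trades are self-financing, so $dW^j=I^j\,dP$, that is, $dw_j=b_j\,dp$. Since $C^j=(1-b_j)W^j$,
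\begin{equation}\label{eq:cash}
dC^j=b_j(1-b_j)W^j\,(dp-d\theta_j)=L_j\bigl(dp-\mathbf 1\{j=i\}\,da\bigr),\qquad P\,dI^j=-dC^j .
\end{equation}
The market clears if and only if these changes sum to zero, which means $dp=\omega_i\,da$. This gives \eqref{eq:field} and the two conservation laws. The field is smooth and bounded on $\R^{2N+1}$, so its flow exists for all $a$. Every point of $\R^{2N+1}$ corresponds to positive holdings. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

By \eqref{eq:field} and \eqref{eq:cash}, we have $VW^i=PI^i\omega$ and $P\,VI^i=-VC^i=L_i(1-\omega)$. Also $\tilde b_i'(0)=\zeta b(1-b)=L_i/W^i$. Differentiating \eqref{eq:reward} gives
\[
g=\frac{PI^i\omega+L_i(1-\omega)\,r(F_t/P-1)}{L_i}-\gamma b=\frac{PI^i}{L}+(1-\omega)y-\gamma b .
\]
The second formula for $u$ follows from $L_i=\zeta(1-b)PI^i$. \qed

\subsection{Two auxiliary lemmas}

Let $m_j=(1-\zeta_j)(1-2b_j)+b_j$. From \eqref{eq:field},
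\begin{equation}\label{eq:logL}
V\log L_j=\omega m_j+\mathbf 1\{j=i\}\,\zeta(1-2b).
\end{equation}
Since $m_j=(1-b_j)(1-\zeta_j)+b_j\zeta_j$ and $|1-\zeta_j|\le K$, we have $|m_j|\le K$.

\begin{lemma}\label{lem:geometry}
At every state,
\[
|V\log L|\le2K\omega,\quad |V\omega|\le3K\omega(1-\omega),\quad |\dv V|\le2K\omega,\quad |V(\dv V)|\le8K^2\omega .
\]
\end{lemma}

\begin{proof}
Averaging \eqref{eq:logL} with weights $\omega_j$ gives $V\log L=\omega\bigl(\sum_j\omega_jm_j+\zeta(1-2b)\bigr)$, and hence the first bound.

For $j\ne i$, let $\pi_j=L_j/(L-L_i)$. Put $\mu=\sum_{j\ne i}\pi_jm_j$, so that $|m_i-\mu|\le2K$. Since $\omega/(1-\omega)=L_i/(L-L_i)$,
\[
V\omega=\omega(1-\omega)\bigl(\zeta(1-2b)+\omega(m_i-\mu)\bigr).
\]
This gives the second bound.

Write $V=\zeta\,\partial_{\theta_i}+\omega Z$, where $Z=\partial_p+\sum_j\bigl((1-\zeta_j)\partial_{\theta_j}+b_j\partial_{w_j}\bigr)$. Then $\dv Z=0$ and $Z\log L_j=m_j$. Therefore
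\[
\dv V=Z\omega=\omega(1-\omega)(m_i-\mu),
\]
which gives the third bound.

We have $|V\theta_j|\le K$ for all $j$. For $j=i$, this follows from $V\theta_i=\zeta(1-\omega)+\omega$. Hence $|Vb_j|\le K/4$ and $|Vm_j|=|2\zeta_j-1|\,|Vb_j|\le K^2/2$. By \eqref{eq:logL}, $V\pi_j=\omega\pi_j(m_j-\mu)$, so
\[
|V\mu|=\Bigl|\sum_{j\ne i}\pi_jVm_j+\omega\sum_{j\ne i}\pi_j(m_j-\mu)^2\Bigr|\le\frac{K^2}2+K^2 .
\]
Finally,
\[
|V(\dv V)|\le|1-2\omega|\,|V\omega|\,|m_i-\mu|+\omega\,|Vm_i-V\mu|\le6K^2\omega+2K^2\omega. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that every shift in a round, or in an initial part of a round, has absolute value at most $\alpha\le1/(500K)$. During this period, $p$ changes by at most $2\alpha$, and every coordinate of $z$ changes by at most $3K\alpha$. Each $\omega_j$ stays between $0.98$ and $1.02$ times its value at the start of the round. In particular, $\sum_i\omega_{i,t}\ge0.98$ for a complete round $t$.
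\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Follow the state continuously through the turns, and let $\tau$ be the total variation of $p$ so far. Each agent shifts once. By \eqref{eq:logL}, every $\log L_j$ has changed by at most $K(\tau+\alpha)$, and the same then holds for $\log L$.

As long as $\tau\le2\alpha$, every $\log\omega_j$ has therefore changed by at most $6K\alpha\le0.012$. This gives the stated bounds on the shares. Since $dp=\omega_i\,da$ and the initial shares sum to one, it also gives $\tau\le1.02\alpha$. By continuity, $\tau$ never reaches $2\alpha$. By \eqref{eq:field}, $p$ and each $w_j$ change by at most $\tau$, and each $\theta_j$ by at most $K(\alpha+\tau)$.
\end{proof}

Under Algorithm~\ref{alg}, the lemma applies to every round with $\alpha=2\max_i\eta_{i,t}$.

\subsection{Proof of Lemma~\ref{lem:reinforce}}

Let $\rho=1/(50K)$. We have $u>0$ and $v\ge-r$, so $g\ge-r-\gamma\ge-\rho$.

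For the revaluation term, $V(PI^i)=PI^i\omega+L_i(1-\omega)$. Using Lemma~\ref{lem:geometry} and $\omega=\zeta(1-b)u\le Ku$, we get
\[
Vu=u\omega+\omega(1-\omega)-u\,V\log L\ \ge\ \omega(1-3Ku).
\]
For the yield term, $Vy=-\omega(y+r)$, so
\[
Vv=-y\,V\omega-\omega(1-\omega)(y+r)\ \ge\ -3K\omega|v|-\omega(|v|+r)\ \ge\ -\omega(4K|v|+\rho).
\]
For the risk term, $V(\gamma b)\le K\gamma/4$. Moreover, $u+|v|=g+2v_-+\gamma b\le g+2\rho$. Combining these bounds,
\[
Vg\ \ge\ \omega\bigl(1-4K(u+|v|)-\rho\bigr)-\frac{K\gamma}4\ \ge\ \omega(1-9K\rho-4Kg)-\frac{K\gamma}4 .
\]
The claim follows because $9K\rho=0.18$. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}

Fix $\xi$ and write $a(z)=\eta(\psi(g(z))+\xi)$. Then $T_\xi(z)=\Phi_{a(z)}(z)$ is $C^1$, and $|a|\le2\eta$. Below, $\psi$ and $\psi'$ are evaluated at $g(z)$.

\emph{Step 1: injectivity.} Assumption~\ref{ass:clip} gives $0\le\psi'\le1$ and $g\psi'\le\psi_+$. By Lemma~\ref{lem:reinforce},
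\[
Va=\eta\psi'\,Vg\ \ge\ \eta h,\qquad\text{where}\quad h=\omega\Bigl(\frac45\psi'-4K\psi_+\Bigr)-\frac{K\gamma}4 .
\]
We have $|h|\le4K\omega+K\gamma/4\le4.01K$. Hence $\eta|h|<1/2$ and $1+Va>0$. The map $T_\xi$ preserves each orbit of $\Phi$. An orbit is parameterized injectively by $s\mapsto\Phi_s(z)$, because $Vp>0$. In this parameter, $T_\xi$ acts as $s\mapsto s+a(\Phi_sz)$, which has derivative $1+Va>0$. So $T_\xi$ is injective.

\emph{Step 2: the determinant.} A flow preserves its generator, that is, $V(\Phi_az)=D\Phi_a(z)V(z)$. The chain rule gives
\[
DT_\xi(z)=D\Phi_a(z)\bigl(\mathrm{Id}+V(z)\nabla a(z)^{\top}\bigr),
\]
where $D\Phi_a$ is the derivative with $a$ held fixed. By Liouville's formula,
\[
\det DT_\xi(z)=(1+Va)\exp\int_0^a(\dv V)(\Phi_sz)\,ds>0 .
\]
Since $Vp=\omega$, it follows that
\begin{equation}\label{eq:X}
X=\log(1+Va)+\int_0^ak(\Phi_sz)\,ds,\qquad\text{where}\quad k=7K\omega+\dv V .
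\end{equation}

\emph{Step 3: second-order terms.} Lemma~\ref{lem:geometry} gives $5K\omega\le k\le9K\omega$ and $|Vk|\le29K^2\omega$. It also gives $\omega(\Phi_sz)\le e^{6K\eta}\omega(z)\le1.01\,\omega(z)$ for $|s|\le2\eta$. With $k$ and $\omega$ now evaluated at $z$, we obtain
\[
\int_0^ak(\Phi_sz)\,ds\ \ge\ ak-15K^2\omega a^2\ \ge\ \eta\psi k+\eta\xi k-60\eta^2K^2\omega .
\]
Next, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $h^2\le K^2(17\omega+2\gamma)$. Substituting in \eqref{eq:X},
\begin{equation}\label{eq:X2}
X\ \ge\ \eta(h+\psi k)+\eta\xi k-\eta^2K^2(77\omega+2\gamma).
\end{equation}

\emph{Step 4: the first-order term.} Since $\psi k\ge K\omega(5\psi_+-9\psi_-)$,
\[
h+\psi k\ \ge\ \omega\Bigl(\frac45\psi'+K\psi_+-9K\psi_-\Bigr)-\frac{K\gamma}4 .
\]
Recall that $g\ge-1/(50K)$. If $g\le1/2$, then $\psi'\ge3/4$ and $\psi_-\le1/(50K)$, so the bracket is at least $0.6-0.18>3/8$. If $g>1/2$, then $\psi\ge3/8$, so the bracket is again at least $3/8$. Thus $h+\psi k\ge3\omega/8-K\gamma/4$.

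\emph{Step 5: the noise.} The quantities $h$, $\psi$ and $k$ do not depend on $\xi$. By Hoeffding's lemma,
\[
\E\bigl[e^{-\eta\xi k}\bigr]\le e^{\eta^2k^2/2}\le e^{41\eta^2K^2\omega}.
\]
Together with \eqref{eq:X2} and $\eta K^2\le1/1000$, this gives
\[
\log\E_\xi\bigl[e^{-X}\bigr]\le-\eta\omega\Bigl(\frac38-0.118\Bigr)+\eta\gamma\Bigl(\frac K4+0.002\Bigr)\le-\eta\Bigl(\frac\omega4-0.26K\gamma\Bigr),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{th:master}}

For fixed shocks and noises, let $\Psi_t$ be the map $z_0\mapsto z_t$, and let $J_t=\det D\Psi_t(z_0)$. Let $A_t$ be the double sum in the statement.

\emph{Lower bound on the weighted determinant.} By the chain rule, the sum of the variables $X$ over all turns of the first $t$ rounds is
\[
\Lambda_t=\log J_t+7K\log(P_t/P_0).
\]
Condition on $z_0$ and on the shocks, and reveal the noises one turn at a time. Lemma~\ref{lem:expand} shows that $\exp(A_t-\Lambda_t)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, with probability at least $1-\delta/2$,
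\begin{equation}\label{eq:lower}
\Lambda_t\ge A_t-\log(2/\delta)\qquad\text{for all }t .
\end{equation}

\emph{Upper bound on the determinant.} Now condition on the shocks and the noises, which are independent of $z_0$. Let $\mathcal Q$ be the unit cube that supports $z_0$. By Lemma~\ref{lem:round}, every coordinate moves by less than $1/2$ per round. So $\Psi_t(\mathcal Q)$ lies in a cube of side $1+t$. The map $\Psi_t$ is injective and $C^1$ with positive determinant, and a change of variables gives
\[
\E[J_t\mid\text{shocks, noises}]\le D\int_{\mathcal Q}\det D\Psi_t(z)\,dz=D\operatorname{vol}\Psi_t(\mathcal Q)\le D(1+t)^{2N+1}.
\]
Apply Markov's inequality at level $\delta/(2t(t+1))$ and take a union bound over $t\ge1$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:upper}
\log J_t\le(2N+3)\log(1+t)+\log(2D/\delta)\qquad\text{for all }t\ge1 .
\end{equation}
Subtracting \eqref{eq:upper} from \eqref{eq:lower} proves the theorem. \qed

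\subsection{Proof of Theorem~\ref{th:main}}

By Lemma~\ref{lem:round} and the hypothesis on risk aversion, in every round $s$,
\[
\sum_i\eta_{i,s}\Bigl(\frac{\omega_{i,s}}4-0.26K\gamma_i\Bigr)\ \ge\ (0.245-0.13)\,\underline\eta_s\ \ge\ \frac{\underline\eta_s}{10}.
\]
Part (i) now follows from Theorem~\ref{th:master}.

For (ii), first let $z_0$ be uniform on a unit cube. For fixed $\delta$, we have $H_t(\delta)=o(S_t)$. Letting $\delta\to0$ in (i) shows that
\[
\liminf_{t\to\infty}\frac{\log P_t}{S_t}\ge\frac1{70K}\qquad\text{almost surely.}
\]
Countably many unit cubes cover $\R^{2N+1}$. By Fubini's theorem, this conclusion holds almost surely for Lebesgue-almost every initial state. It therefore holds whenever $z_0$ has a density. Finally, $(F_t)$ is a positive martingale, so $\sup_tF_t<\infty$ almost surely. Since $S_t\to\infty$, the same lower bound holds for $M_t/S_t$. \qed

\subsection{Proof of Theorem~\ref{th:delay}}

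\emph{Part (i).} Let $m=50/(rN)\le1$ and $M=p-\log F$. Note that $N\ge2500$. We show by induction over the turns of the first $N/(600\eta)$ rounds that
\begin{equation}\label{eq:good}
|\theta_j|\le1,\quad|w_j|\le1\quad\text{for all }j,\qquad 0\le M\le2m .
\end{equation}
Suppose that \eqref{eq:good} has held up to the start of some turn. Then $b_j\le0.732$ and $b_j(1-b_j)\ge0.196$ for all $j$, so
\[
\omega\le u\le\frac{0.732\,e^2}{0.196\,N}\le\frac{28}N .
\]
Also $v=-(1-\omega)r(1-e^{-M})$ lies in $[-rM,0]$, and $rM\le100/N$. Hence $|g|\le100/N$, and the shift satisfies $|a|\le100\eta/N$. The change $\Delta p$ during the turn has the sign of $a$, and $|\Delta p|\le|a|\le\eta|g|$.

Since $g\ge-rM$, we have $\Delta p\ge-M$, so $M$ stays nonnegative. If $M<m$, then $\Delta p\le28\eta/N\le m$. If $M\ge m$, then
\[
|v|\ge0.98\,r\,(1-e^{-1})\,m>\frac{28}N\ge u,
\]
so $\Delta p\le0$. In both cases, $M\le2m$ after the turn.

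By Lemma~\ref{lem:round} with $\alpha=100\eta/N$, each coordinate has moved by at most $300\eta/N$ in each round, including the current one. The total is at most $1/2$, which completes the induction.

\emph{Part (ii).} The uniform law on $\mathcal B$ is $D$-smooth with $D=1/m\le N$. Since $M_0\ge0$, Theorem~\ref{th:main}(i) gives $M_t\ge\eta t/70-H_t(\delta)/7$. This is at least $\eta t/140$ whenever $H_t(\delta)\le\eta t/20$. The latter holds throughout the stated range if $c$ is a large enough absolute constant. \qed

\subsection{Proof of Theorem~\ref{th:risk}}

Part (i) follows from Theorem~\ref{th:main}(ii).

For (ii), let $G=(g_1,\dots,g_N)$. Choose a state $z^*$ with equal wealths, all weights equal to $1/2$, and excess yield
\[
y^*=\frac{\gamma/2-2/N}{1-1/N}>0 .
\]
Its price is $F/(1+y^*/r)$, and Lemma~\ref{lem:grad} gives $G(z^*)=0$.

By \eqref{eq:logL}, all the derivatives $V_j\log L_i$ are equal at $z^*$, so $V_j\omega_i=0$ there. Also $V_jb_i=\mathbf 1\{i=j\}/4$ and $V_jy=-(y^*+r)/N$. Using $u_i=\omega_i/(1-b_i)$, we get $V_jg_i(z^*)=-Q_{ij}$, where
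\[
Q=\Bigl(\frac\gamma4-\frac1N\Bigr)\mathrm{Id}+\frac{(1-1/N)(y^*+r)}N\,\mathbf 1\mathbf 1^{\top}.
\]
This matrix is positive definite, and its diagonal entries are less than $1$.

Let $\lambda=\eta\psi'(0)\in(0,1)$, and let $\mathbf e_j$ be the $j$th basis vector. As $z\to z^*$, a turn of agent $j$ sends $G=G(z)$ to
\[
G-\lambda G_jQ\mathbf e_j+o(|G|)
\]
and moves the state by $O(|G|)$. Use the norm $\|G\|^2=G^{\top}Q^{-1}G$. The linear part of the turn decreases $\|G\|^2$ by $\lambda(2-\lambda Q_{jj})G_j^2$. If a whole round of linear updates produces no decrease, then every update is zero, and so $G=0$. The linear map of a round therefore has operator norm less than $1$.

It follows that there are $q<1$, $c'<\infty$ and a ball $U$ around $z^*$ such that one round from $z\in U$ leads to a state $z'$ with
\[
\|G(z')\|\le q\|G(z)\|,\qquad|z'-z|\le c'\|G(z)\| .
\]
Consider the initial states for which $|z_0-z^*|+c'\|G(z_0)\|/(1-q)$ is less than the radius of $U$. They form an open neighborhood of $z^*$. By induction, their trajectories stay in $U$ and have geometrically bounded increments. Hence $z_t$ converges, and so does $M_t$. \qed

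\subsection{Proof of Proposition~\ref{prop:marks}}

Let $M=p-\log F$, so that $y=r(e^{-M}-1)$. For either gradient, the shift has the sign of $-M$ and satisfies $|a|\le\eta\min\{1,|y|\}$. This is at most $|M|$, because $|y|\le2r|M|$ when $|M|\le1$. Since $|\Delta p|\le|a|$, each turn moves the price toward $F$ without crossing it.

Now let the gradient be $y$, and suppose that $|M_t|$ decreases to a positive limit. Then $|\psi(y)|\ge c_0$ on every turn, for some $c_0>0$. By Lemma~\ref{lem:round}, every round reduces $|M_t|$ by at least $0.98\,\eta c_0$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:passive}}

The weight $b_1$ is constant and $dw_1=b_1\,dp$. The cash of agent $1$ after round $t$ is therefore its initial cash times $(P_t/P_0)^{b_1}$. It cannot exceed total cash, so $\log(P_t/P_0)\le\ell$. Substituting this bound in Theorem~\ref{th:master} gives the second claim. \qed

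\end{document}
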